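# Optimal Exploration from KWIK Learners and Sample-Based Planners

Claude

*Autonomous unpublished manuscript*

## Abstract

A KWIK model learner and a sample-based planner can be combined into a PAC-MDP agent whose computation does not depend on the number of states. The known guarantee multiplies the learner's KWIK bound by $H^2/\epsilon$, where $H=1/(1-\gamma)$. We give a new agent that removes this factor whenever the KWIK bound grows as a power, greater than one, of the inverse accuracy. It uses both components as black boxes and keeps the state-independent running time. The agent runs the learner at several accuracies and lets the planner simulate the learners' own updates. Its sample complexity is an explicit weighted sum of their KWIK bounds. For a learner with bound $d/\alpha^2$ at accuracy $\alpha$, the guarantee falls from $dH^6/\epsilon^3$ to $dH^4/\epsilon^2$, and to $dH^3\log H/\epsilon^2$ if accuracy is measured in Hellinger distance. Under a mild condition on the KWIK bounds, we prove that the weighted sum is optimal up to constants, even for agents with unlimited computation.

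## Introduction

Model-based reinforcement learning in a large domain needs a learner that identifies the dynamics from few samples, and a planner that does not enumerate the states. Walsh, Goschin, and Littman (2010) showed that the two can be designed separately. Their main theorem says that KWIK-Rmax stays PAC-MDP when its planner is sample-based. It inherits the sample complexity of KWIK-Rmax (Li 2009; Li et al. 2011), which to our knowledge is still the best bound for a general KWIK learner. If the learner abstains at most $B(\alpha,\delta)$ times at accuracy $\alpha$, that bound is

$$O\!\left(\frac{H^2}{\epsilon}\Big(B\big(\Theta(\epsilon/H^2),\Theta(\delta)\big)+\log\frac1\delta\Big)\log\frac H\epsilon\right).\tag{1}$$

Every abstention is charged as if the agent knew nothing about the transition, although most abstentions concern transitions that are already known roughly.

Running learners at several accuracies is a natural remedy, but it leaves an obstacle. Each update changes the model and its value function, and the usual analysis pays $H^2/\epsilon$ for every such change. A sample-based planner offers a way around this. Its cost does not depend on the number of states, so the learners' memories can be made part of the state. The agent then plans in a single MDP that never changes.

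Our main contribution is to determine how much exploration a KWIK bound entails. We (1) show that the factor $H^2/\epsilon$ is a real cost of KWIK-Rmax, (2) introduce an agent, KWIK-Ladder, that charges each abstention according to its accuracy level, and (3) prove a matching lower bound. The table gives examples, with the logarithm in (1) and the confidence terms omitted.

| KWIK bound | Bound (1) | This paper |
|---|---|---|
| $d/\alpha^m$ with $m>1$, total variation | $d(H^2/\epsilon)^{m+1}$ | $d(H^2/\epsilon)^m$ |
| $d/\alpha^2$, total variation | $dH^6/\epsilon^3$ | $dH^4/\epsilon^2$ |
| $d/\alpha^2$, Hellinger | $dH^6/\epsilon^3$ | $dH^3\log H/\epsilon^2$ |

## Learners and Planners

We first fix the setting and the two components.

### Model-Based Reinforcement Learning and KWIK

An MDP has countably many states $S$, finitely many actions $A$, and a discount $\gamma\in[1/2,1)$, so $H=1/(1-\gamma)\ge2$. Taking $a$ in $s$ produces an *outcome* $o=(r,s')$ from a discrete distribution $T(\cdot\mid s,a)$. The reward $r\in[0,1]$ has mean $R(s,a)$. We write $V^*,Q^*,\pi^*$ for the optimal values and an optimal policy.

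Let $\mathbb E_t$ denote expectation given the history up to $s_t$, including the agent's past random choices. The agent's value is $V_t=\mathbb E_t\sum_{i\ge0}\gamma^ir_{t+i}$. Its *sample complexity* (Kakade 2003) is

$$N_\epsilon=\#\{t: V_t<V^*(s_t)-\epsilon\}.$$

The agent is PAC-MDP if $N_\epsilon$ is polynomially bounded with probability $1-\delta$.

We measure accuracy in total variation ($p=1$) or Hellinger distance ($p=2$):

$$d_1(P,Q)=\tfrac12\sum_o|P(o)-Q(o)|,\qquad d_2(P,Q)^2=\sum_o\big(\sqrt{P(o)}-\sqrt{Q(o)}\big)^2 .$$

We have $d_1\le d_2$. Neither distance increases when the same random map is applied to both distributions, and $d_p^p$ is subadditive over independent components.

**Definition 1.** A *learner* has a memory $\sigma$ from a countable set. On input $(s,a)$, the memory determines either the answer $\perp$ or a sampler for a predicted outcome distribution. After $\perp$, and only then, the learner receives an outcome from $T(\cdot\mid s,a)$ and updates its memory, possibly at random.

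The learner has *KWIK bound* $B(\alpha,\delta)$ in $d_p$ for a class of MDPs if the following holds for every MDP in the class and every adaptive adversary who chooses the inputs and sees the outcomes and the memory. With probability at least $1-\delta$, every prediction is within $\alpha$ of the truth in $d_p$, and at most $B(\alpha,\delta)$ answers are $\perp$.

Call a memory *sound* if its predictions are $\alpha$-accurate on all inputs where it does not abstain. The adversary can expose an unsound memory with one input. Hence the same probability $1-\delta$ covers soundness at all times.

Let $\tau$ bound the time to copy, query, sample from, or update a memory. For compact models, $\tau$ depends on the size of the representation and not on $|S|$. We assume that the bound holds on all data. A learner that would fail or overrun on data from outside its class can be sent to a memory that always abstains.

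### Factored-State MDPs

Hellinger accuracy is available for familiar models. Take a DBN with known parents and rewards, whose tables have $n$ rows in total, each over at most $m$ values. Put $\Lambda_i=(m+2)\ln(i+1)+\ln(n/\delta)$. The empirical distribution $\hat P$ of $i$ samples satisfies $\Pr[\mathrm{KL}(\hat P\|P)>x]\le(i+1)^me^{-ix}$ (Cover and Thomas 2006, Theorem 11.2.1), and $d_2^2\le\mathrm{KL}$. So, with probability $1-\delta$, every row with $i\ge1$ samples has squared error at most $\Lambda_i/i$.

Let the learner abstain when a row in use is empty, or when these bounds sum to more than $\alpha^2$ over the rows in use. Summing over $B$ abstentions gives $\alpha^2(B-n)\le n\Lambda_B(1+\ln B)$. Thus $B=\tilde O(nm/\alpha^2)$.

### Sample-Based Planners

We use the planning criterion of Walsh, Goschin, and Littman (2010).

**Definition 2.** A *state-independent planner* takes a generative model of an MDP, a state $x$, and a tolerance $\xi$. It returns a random action $a$ with $\mathbb E\,Q^*(x,a)\ge V^*(x)-\xi$ in that MDP. Its number of model calls and other operations depends only on $\gamma$, $\xi$, the reward range, and the number of actions.

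Sparse Sampling (Kearns, Mansour, and Ng 2002) is such a planner. For rewards of order one and $\xi\le1$, its cost is $(|A|H/\xi)^{O(H\log(H/\xi))}$. If a planner requires deterministic rewards, we store each sampled reward in the next state and pay it one step late. This only multiplies the action gaps by $\gamma$.

### A Negative Case for KWIK-Rmax

KWIK-Rmax assigns the value $H$ to every pair on which its learner abstains. No better analysis can remove the leading factor in (1).

**Proposition 1.** *Let $\epsilon\le H/24$. There is an MDP with a pair $(s^\circ,a_2)$ that has the following property. If the learner abstains on the first $b$ visits to this pair and is otherwise exact, then KWIK-Rmax with exact planning has $\mathbb EN_\epsilon\ge bH^2/(36\epsilon)$.*

*Proof.* Let $L=\lfloor H\rfloor$, so that $L>2H/3$ and $\gamma^L\ge1/4$. The MDP repeats a round of $2L+1$ steps. After $L$ waiting steps, it enters $s^\circ$ with probability $q=24\epsilon/H$ and a dummy state otherwise. The last $L$ steps pay 1 each if $a_1$ was taken at $s^\circ$. All other rewards are zero, and no other choice has any effect.

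While $a_2$ is unknown it has value $H$, and $a_1$ has value at most $\gamma H$. So the agent takes $a_2$ on its first $b$ visits. Every waiting step until then loses at least $q\gamma^{2L}L>\epsilon$. The expected number of these steps is $Lb/q\ge bH^2/(36\epsilon)$. □

## Planning Over the Learners' Memories

Fix $p\in\{1,2\}$, $0<\epsilon\le H$ and $0<\delta<1$. Set

$$\alpha_j=2^{-j},\qquad \eta=\frac{\epsilon}{64H^2},\qquad J=\Big\lceil\log_2\frac{128H^{1+1/p}}{\epsilon}\Big\rceil,\qquad \delta'=\frac{\delta\epsilon}{32HJ}.$$

Note that $\eta H\le1/64$. The agent keeps $J$ learners, the $j$th with parameters $(\alpha_j,\delta')$.

A *node* $z=(s,\sigma_1,\dots,\sigma_J)$ is a state together with all the memories. It is sound if all its memories are. The *level* $\ell(z,a)$ is the least $j$ for which $\sigma_j$ abstains on $(s,a)$, or $J+1$ if none does.

Given an outcome $o=(r,s')$, the node $\mathrm{Next}(z,a,o)$ is a copy of $z$ with two changes. The state becomes $s'$, and if $\ell=\ell(z,a)\le J$, the memory $\sigma_\ell$ is updated on $(s,a,o)$.

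At level $\ell\ge2$ we simulate with learner $\ell-1$. We compensate for its error by jumping to an absorbing state $\top$, which pays 2 per step, with probability

$$\beta_\ell=\alpha_{\ell-1}\quad(p=1),\qquad\quad \beta_\ell=\min\Big\{\alpha_{\ell-1},\ \frac{4\alpha_{\ell-1}^2}{\eta H}\Big\}\quad(p=2).$$

In both cases $\beta_1=1$ and $\beta_{J+1}\le\eta$.

> **Algorithm 1: Step$(z,a)$**
> 1. Let $\ell=\ell(z,a)$. With probability $\beta_\ell$, return reward 2 and the state $\top$.
> 2. Otherwise draw independent outcomes $o=(r,s')$ and $o'$ from the prediction of $\sigma_{\ell-1}$.
> 3. Return reward $r$ and the pair $(\mathrm{Next}(z,a,o),\mathrm{Next}(z,a,o'))$, using independent randomness for the two updates.

The *planning MDP* $\bar M$ has discount $\gamma$. Its states are $\top$ and the ordered pairs of nodes. Its actions are triples $(u,a,a')\in U\times A\times A$, where

$$U=\{0\}\cup\{\pm\eta2^i: i=0,\dots,\lfloor\log_2H\rfloor\}.$$

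At $(y,y')$, this action runs Step$(y,a)$ with probability $\frac12+u$ and Step$(y',a')$ otherwise. It then subtracts $u^2/\eta$ from the reward. The planner can thus pay to favor the better of two samples. This acts as a variance bonus, although no variance is ever computed.

> **Algorithm 2: KWIK-Ladder**
>
> Let $z_0$ hold the start state and the initial memories. For $t=0,1,\dots$:
> 1. Call the planner on $\bar M$ at $(z_t,z_t)$ with tolerance $2\eta H$, and obtain $(u,a,a')$.
> 2. Execute $a_t=a$ with probability $\frac12+u$, and $a_t=a'$ otherwise.
> 3. Observe the real outcome $o_t$ and set $z_{t+1}=\mathrm{Next}(z_t,a_t,o_t)$.

For given $(z,a)$, let $K$ be the law of $\mathrm{Next}(z,a,o)$ when $o$ is real. Let $\hat K$ be its law when $o$ comes from $\sigma_{\ell-1}$. Let $R$ and $\hat R$ be the corresponding mean rewards. We write $KV$ for the expectation of $V$ under $K$. For a function $V$ on nodes, define

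$$GV(y,y')=\max_{u\in U}\Big[(\tfrac12+u)V(y)+(\tfrac12-u)V(y')-u^2/\eta\Big],$$

$$X_V=\hat R+\gamma\,\mathbb E\,GV(y,y'),\qquad \mathcal BV(z,a)=2H\beta_\ell+(1-\beta_\ell)X_V,$$

where $y,y'$ are independent with law $\hat K$. At level 1 this means $\mathcal BV=2H$. Both $G$ and $\mathcal B$ are monotone, and $GV(y,y')$ lies between $V(y)$ and $V(y')$.

**Proposition 2.** *There is a function $\tilde V$ from nodes to $[0,2H]$ such that $\tilde V(z)=\max_a\mathcal B\tilde V(z,a)$. The gap $g_t=\tilde V(z_t)-\mathcal B\tilde V(z_t,a_t)\ge0$ satisfies $\mathbb E_tg_t\le2\eta H$.*

*Proof.* The optimal value $\bar V$ of $\bar M$ lies in $[0,2H]$, because rewards are at most 2 and are nonnegative when $u=0$. Let $\tilde Q(z,a)$ be the expectation of $r+\gamma\bar V(x)$ over the output $(r,x)$ of Step$(z,a)$, and let $\tilde V=\max_a\tilde Q$. The value of action $(u,a,a')$ at $(y,y')$ is

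$$(\tfrac12+u)\tilde Q(y,a)+(\tfrac12-u)\tilde Q(y',a')-u^2/\eta .$$

Maximizing gives $\bar V=G\tilde V$ on pairs. Since $\bar V(\top)=2H$, it follows that $\tilde Q=\mathcal B\tilde V$. Finally, $\bar V(z,z)=\tilde V(z)$, so the planner's guarantee and $u^2/\eta\ge0$ give the gap bound. □

The learners have no guarantee on simulated data, so their copies in the search tree may become arbitrarily wrong. The next proposition makes this harmless. It compares the simulated backup with the real one for *every* bounded continuation function, so the analysis only has to follow real transitions.

**Proposition 3.** *Let $z$ be sound, let $a\in A$, and put $\beta=\beta_{\ell(z,a)}$. For all functions $W$ with values in $[0,H]$ and $V$ with values in $[0,2H]$,*

$$\mathcal BW(z,a)\ge R+\gamma KW-\eta,\tag{2}$$

$$\mathcal BV(z,a)\le R+\gamma KV+2\gamma\eta\operatorname{Var}_KV+\eta+5H\beta.\tag{3}$$

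*Proof.* Both claims are immediate at level 1. At level $\ell\ge2$, put $\alpha=\alpha_{\ell-1}$. The real and simulated laws of (reward, next node) arise by applying the same random map to the outcome. They are therefore within $\alpha$ in $d_p$, and hence in $d_1$.

*Change of measure.* Suppose that $d_p(P,Q)\le\alpha$ and that $f$ takes values in an interval of length $Y$. Then $|Pf-Qf|\le\alpha Y$, and

$$\operatorname{Var}_Qf\le2\operatorname{Var}_Pf+2\alpha^pY^2,\tag{4}$$

$$|Pf-Qf|\le2\alpha\sqrt{\operatorname{Var}_Qf}+\alpha^2Y\qquad\text{if }p=2.\tag{5}$$

For (4), use $\operatorname{Var}_Qf\le Q(f-Pf)^2$. Then apply the total variation bound if $p=1$, or the pointwise bound $Q\le2P+2(\sqrt P-\sqrt Q)^2$ if $p=2$. For (5), sum $f-Qf$ against

$$P-Q=2\sqrt Q(\sqrt P-\sqrt Q)+(\sqrt P-\sqrt Q)^2$$

and apply Cauchy–Schwarz.

*The bonus.* We have $GV(y,y')=\frac12(V(y)+V(y'))+\phi(V(y)-V(y'))$, where $\phi(x)=\max_{u\in U}(ux-u^2/\eta)$. Clearly $0\le\phi(x)\le\eta x^2/4$.

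If $2\le|x|\le H$, choose $u$ with the sign of $x$ and with $|u|/\eta$ a power of two in $(|x|/4,|x|/2]$. This gives $\phi(x)\ge3\eta x^2/16$. So $\phi(x)\ge3\eta(x^2-4)/16$ for all $|x|\le H$. Taking expectations,

$$\mathbb E\,GW\ge\hat KW+\tfrac{3\eta}8\operatorname{Var}_{\hat K}W-\tfrac{3\eta}4,\tag{6}$$

$$\mathbb E\,GV\le\hat KV+\tfrac\eta2\operatorname{Var}_{\hat K}V\le\hat KV+\eta\operatorname{Var}_KV+\alpha^pH.\tag{7}$$

The last step uses (4) and $4\eta H\le1$. Also $X_W\le H$ and $X_V\ge0$, so

$$\mathcal BW\ge X_W+\beta H,\qquad \mathcal BV\le X_V+2\beta H.\tag{8}$$

*Case $\beta=\alpha$.* The variable $r+\gamma W(y)$ lies in $[0,H]$, and $\phi\ge0$. Hence $X_W\ge R+\gamma KW-\alpha H$. The variable $r+\gamma V(y)$ lies in $[0,2H]$, so (7) gives

$$X_V\le R+\gamma KV+\gamma\eta\operatorname{Var}_KV+3\alpha H.$$

Both claims now follow from (8).

*Case $p=2$ and $\beta H=4\alpha^2/\eta$.* We use $|\hat R-R|\le\alpha\le\eta/4+\alpha^2/\eta$ and $\alpha^2H\le\alpha^2/(3\eta)$. By (5) and the AM–GM inequality,

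$$KW-\hat KW\le\tfrac{3\eta}8\operatorname{Var}_{\hat K}W+\tfrac{8\alpha^2}{3\eta}+\alpha^2H,$$

$$\hat KV-KV\le\eta\operatorname{Var}_KV+\tfrac{\alpha^2}\eta+2\alpha^2H.$$

Combining these with (6) and (7) gives

$$X_W\ge R+\gamma KW-\eta-4\alpha^2/\eta,$$

$$X_V\le R+\gamma KV+2\gamma\eta\operatorname{Var}_KV+\eta/4+3\alpha^2/\eta.$$

Again (8) finishes the proof. □

## Learning with KWIK-Ladder

An abstention at accuracy $\alpha$ will be charged the weight

$$w_1(\alpha)=\frac{\alpha H^2}\epsilon\qquad\text{or}\qquad w_2(\alpha)=\min\Big\{\frac{\alpha H^2}\epsilon,\ \frac{\alpha^2H^3}{\epsilon^2}\Big\}.$$

The weight is of order $H^2/\epsilon$ at the coarsest level and of order one at the finest. For KWIK bounds $b_1,\dots,b_J$, define

$$\Psi_p(\epsilon)=\sum_{j=1}^Jw_p(\alpha_j)\,b_j .$$

**Theorem 1.** *Suppose a class of MDPs has KWIK bound $B$ in $d_p$, and let $b_j=B(\alpha_j,\delta')$. On every MDP in the class, KWIK-Ladder with any planner satisfying Definition 2 achieves, with probability at least $1-\delta$,*

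$$N_\epsilon\le\frac{92H^2}\epsilon\Big(\sum_{j=1}^J\beta_jb_j+\ln\frac3\delta\Big)=O\Big(\Psi_p(\epsilon)+\frac{H^2}\epsilon\ln\frac3\delta\Big).$$

*Each step makes one planner call, on an MDP with $O(|A|^2\log H)$ actions whose generative model runs in time $O(J\tau)$. The computation therefore depends on the state space only through $\tau$.*

With Sparse Sampling and $\epsilon\le1$, a step takes time $\tau(|A|H/\epsilon)^{O(H\log(H/\epsilon))}$. This is the same form of bound as for KWIK-Rmax with that planner.

### Proof of Theorem 1

The computational claim follows from the algorithms. For the sample complexity, we establish optimism, then accuracy, and then bound the total cost of the abstentions.

Consider any adaptive rule for choosing actions in the real MDP, with nodes updated by Next. It defines an adversary for learner $j$: simulate the whole system, and present $(s_t,a_t)$ to that learner whenever $\ell_t:=\ell(z_t,a_t)$ equals $j$. A union bound gives the following fact.

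$(\star)$ With probability at least $1-J\delta'$, every $z_t$ is sound and, for each $j\le J$, at most $b_j$ steps have $\ell_t=j$.

**Lemma 1 (optimism).** *With probability at least $1-\delta/4$, $\tilde V(z_t)\ge V^*(s_t)-\epsilon/4$ for all $t$.*

*Proof.* Let $W=\min\{\tilde V,H\}$. At a sound node $z$ with state $s$, take $a=\pi^*(s)$. Monotonicity and (2) give

$$\tilde V(z)\ge\mathcal BW(z,a)\ge R+\gamma KW-\eta.$$

The right side is at most $H$, so it is also a lower bound on $W(z)$. Thus $E(z)=V^*(s)-W(z)$ satisfies $E\le\eta+\gamma KE$ at sound nodes, and $E\le H$ everywhere.

Let $\rho(z)$ be the probability of ever visiting an unsound node when following $\pi^*$ from $z$ with real outcomes. Unrolling the inequality until the first such visit gives $E(z)\le\eta H+H\rho(z)$. This is at most $\epsilon/4$ when $\rho(z)\le\epsilon/(8H)$.

Let $P_0$ be the probability that the agent ever reaches a node with $\rho>\epsilon/(8H)$. Consider the rule that follows the agent until the first such node and follows $\pi^*$ afterwards. It visits an unsound node with probability at least $P_0\epsilon/(8H)$. Applying $(\star)$ to this rule gives $P_0\le8HJ\delta'/\epsilon=\delta/4$. □

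A quadratic correction absorbs the variance term in (3). Define

$$\Phi=\tilde V+4\eta\tilde V^2\in[0,3H],\qquad D_t=\max\{0,\ \Phi(z_t)-V_t-\epsilon/2\}\in[0,3H].$$

Define the *charge* $c_t\in[0,1]$ as follows. It is 1 if $z_t$ is unsound. At a sound node, it is $\beta_{\ell_t}$ if $\ell_t\le J$ and 0 otherwise.

**Lemma 2 (accuracy).** *For every $t$, $\ D_t\le\mathbb E_t[10Hc_t+\gamma D_{t+1}]$.*

*Proof.* Fix $z_t$ and $a_t$, and put

$$v=\tilde V(z_t),\quad\mu=K\tilde V,\quad\nu=\gamma\operatorname{Var}_K\tilde V,\quad e=g_t+\eta+5H(c_t+\eta).$$

Then

$$v\le R+\gamma\mu+2\eta\nu+e.\tag{9}$$

At a sound node this follows from (3) and $\beta_{J+1}\le\eta$. At an unsound node it holds because $e\ge5H$. Consequently,

$$v^2-\gamma\mu^2\le(v+\gamma\mu)(v-\gamma\mu)\le4H(1+2\eta\nu+e).$$

Since $8\eta H\le1/2$, we obtain

$$\gamma K(\tilde V^2)-v^2=\nu-(v^2-\gamma\mu^2)\ge\nu/2-4H(1+e).$$

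Multiply this by $4\eta$ and use it to bound $2\eta\nu$ in (9). As $16\eta H\le1$, the result is

$$\Phi(z_t)\le R+\gamma K\Phi+16\eta H+2e.$$

By Proposition 2 and $H\ge2$,

$$\mathbb E_t[16\eta H+2e]\le31\eta H+10H\,\mathbb E_tc_t.$$

Here $31\eta H<32\eta H=\epsilon/(2H)$. Given the history and $a_t$, the node $z_{t+1}$ has law $K$. Also $V_t=\mathbb E_t[R(s_t,a_t)+\gamma V_{t+1}]$. Therefore

$$\Phi(z_t)-V_t-\tfrac\epsilon2\le\mathbb E_t\Big[10Hc_t+\gamma\big(\Phi(z_{t+1})-V_{t+1}-\tfrac\epsilon2\big)\Big].$$

Taking positive parts proves the lemma. □

The same function $\Phi$ appears at times $t$ and $t+1$, even when a learner has been updated in between. This is why no charge for changing the model arises.

**Lemma 3 (total cost).** *With probability at least $1-\delta/2$,*

$$\sum_tD_t\le23H^2\Big(\sum_tc_t+\ln\frac3\delta\Big).$$

*Proof.* Let $\psi_t=23H-\gamma D_t\in[20H,23H]$. Since $e^{-c}\le1-c/2$ on $[0,1]$, Lemma 2 gives

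$$\mathbb E_t[\psi_{t+1}e^{-c_t}]\le\mathbb E_t[\psi_{t+1}-10Hc_t]\le23H-D_t=\psi_t-\frac{D_t}H\le\psi_te^{-D_t/(23H^2)}.$$

So $\psi_t\exp\sum_{i<t}\big(D_i/(23H^2)-c_i\big)$ is a nonnegative supermartingale that starts at no more than $23H$. By Ville's inequality, with probability at least $1-\delta/2$ it never exceeds $46H/\delta$. Now use $\psi_t\ge20H$ and let $t\to\infty$. □

The events in $(\star)$, Lemma 1 and Lemma 3 hold together with probability at least $1-\delta$. On their intersection, $\sum_tc_t\le\sum_{j\le J}\beta_jb_j$. Since $\Phi\ge\tilde V$, every step counted by $N_\epsilon$ has $D_t\ge\epsilon/4$. This proves the first bound. The second follows from $\beta_jH^2/\epsilon\le1024\,w_p(\alpha_j)$. □

### Consequences

The weights sum to at most $H^2/\epsilon$. So Theorem 1 removes the logarithmic factor from (1) even when all the $b_j$ are equal. It does use confidence $\delta'$ in place of $\delta$. For the usual learners, this only changes the argument of a logarithm.

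If $b_j\le d\alpha_j^{-m}$ with $m>1$ fixed, summing a geometric series gives $\Psi_1=O(d(H^2/\epsilon)^m)$. This is the order of the KWIK bound itself at accuracy $\epsilon/H^2$.

If $p=2$ and $b_j\le d\alpha_j^{-2}$, the levels with $\alpha_j\ge\epsilon/H$ contribute $O(dH^3/\epsilon^2)$ in total. Each of the remaining $O(\log H)$ levels contributes at most $dH^3/\epsilon^2$. This proves the entries in the table.

Li (2009) allows a separate learner that predicts only the *mean* reward, with the other learner predicting next states. This case is also covered. Run the reward learner with accuracy $\eta H/2=\epsilon/(128H)$ and confidence $\delta'$, let $b_R$ be its bound, and add its memory to the node. Where it abstains, set $\beta=1$ and $c_t=1$, so that Proposition 3 is immediate. Elsewhere its memory does not change, and Step pays its prediction, clipped to $[0,1]$.

Inequalities (2) and (3) then worsen by at most $\eta H/2$. The estimates in Lemmas 1 and 2 have room for this, and the total failure probability stays below $\delta$ with one more learner. The bound on $N_\epsilon$ grows by $92H^2b_R/\epsilon$.

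## A Matching Lower Bound

We now show that the weights cannot be improved. The condition on $b_j$ below is mild: learning a single coin of unknown bias already takes order $\alpha^{-2}\ln(1/\delta')$ samples.

**Theorem 2.** *Let $p,H,\epsilon,J$ be as above, and let $\delta'\in(0,1/e]$ be arbitrary. Let $b_1\le\dots\le b_J$ satisfy $b_j\ge64\alpha_j^{-p}\ln(1/\delta')$. There is a finite class of finite MDPs, with two actions and known rewards, such that:*

1. *For each $j\le J$, the class has KWIK bound $b_j$ at $(\alpha_j,\delta')$ in $d_p$. It has bound $b_J$ at every finer accuracy.*
2. *For every agent, there is an MDP in the class on which $N_{2^{-23}\epsilon}\ge2^{-15}\Psi_p(\epsilon)$ with probability at least $1/7$.*

The agent may know the class and use unlimited computation. With the $\delta'$ of Theorem 1, the condition on $b_1$ makes the additive term there $O(\Psi_p)$. The two theorems thus agree up to constant factors in the bound and in $\epsilon$. If the ratios $b_{j+1}/b_j$ are bounded, as for power laws, rescaling $\epsilon$ by a constant changes $\Psi_p$ only by a constant factor. In particular, the $\log H$ in the table is necessary.

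### Proof of Theorem 2

Let $L=\lfloor H\rfloor$ and $\kappa=2^{-10}\epsilon/H$. For a scale $j\le J$, put $\zeta=\alpha_j/2$ and

$$q=\min\{1,\kappa/\zeta\},\quad k=\lceil(\kappa/\zeta)^p\rceil,\quad\Delta=\zeta k^{1/p},\quad\lambda_j=\zeta^p,\quad n=\Big\lfloor\frac1{32q\Delta^p}\Big\rfloor .$$

Checking the cases $\zeta\ge\kappa$ and $\zeta<\kappa$ gives

$$\kappa\le q\Delta\le2\kappa,\qquad k\lambda_j=\Delta^p\le\Delta\le\tfrac14,\qquad n\ge\frac1{64q\Delta^p}.$$

The definition of $J$ gives $\kappa/\zeta<H^{1/p}/2$, so $k\le L$.

The actions are $\pm1$. A state consists of a clock, a flag, and a display that has no effect on rewards or transitions. A *block* of scale $j$ has a hidden sign $\theta\in\{\pm1\}$ and lasts for $n$ rounds. Each round has three phases of $L$ steps.

- **Waiting.** The flag is down. On the last transition of the phase, it is raised with probability $q$.
- **Testing.** Each of the first $k$ steps is a *test* if the flag is still up. At a test, action $a$ lowers the flag with probability $(1-\Delta a\theta)/(4k)$. Independently, with probability $\lambda_j$, the next state displays $\theta$.
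- **Payment.** Each step pays 1 if the flag is up. The flag is lowered at the end of the phase.

The display is otherwise blank, all other rewards are zero, and actions matter only at tests. With $b_0=0$, the MDP runs through

$$m_j=\lfloor\lambda_j(b_j-b_{j-1})/4\rfloor$$

blocks of each scale $j$ and then enters an absorbing state. The class consists of all choices of the signs.

**Lemma 4.** *The class has the KWIK bounds in part 1.*

*Proof.* Compare the outcome laws of a scale-$j$ test under the two signs. If $p=1$, then $d_1\le\Delta/(2k)+\lambda_j=3\zeta/2$. If $p=2$, then $d_2^2\le\Delta^2/k+2\lambda_j=3\zeta^2$. In both cases $d_p\le\alpha_j$.

The learner for accuracy $\alpha_i$ predicts exactly away from tests. On tests of scale $j>i$, it predicts as if $\theta=1$. On tests of a block of scale $j\le i$, it abstains until an outcome displays that block's sign, and it is exact afterwards. It is always $\alpha_i$-accurate, and for $i=J$ it is always exact.

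Its number of abstentions is dominated by a sum of independent geometric variables, with $m_j$ of parameter $\lambda_j\ge\lambda_i$ for each $j\le i$. The sum has mean at most $b_i/4$. A geometric variable $Z$ of parameter $\lambda$ satisfies

$$\mathbb Ee^{xZ}\le(1-x/\lambda)^{-1}\le e^{2x/\lambda}\qquad\text{for }0\le x\le\lambda/2.$$

Taking $x=\lambda_i/2$, the sum exceeds $b_i$ with probability at most $e^{-\lambda_ib_i/4}\le\delta'$. □

Call step $t$ *bad* if $V^*(s_t)-V_t>2^{-23}\epsilon$.

**Lemma 5.** *If the signs are independent and uniform, every waiting step is bad with probability at least $1/4$.*

*Proof.* Fix a waiting step $t$, in a block of scale $j$, and fix the signs of the other blocks. Let $P_\pm$ be the laws of the history at time $t$ under the two signs of this block.

We first bound the distance between these laws. The expected number of tests in the block is at most $nqk$. So suppressing its displays changes each law by at most $nqk\lambda_j\le1/32$ in total variation.

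Without displays, each test contributes at most $4\Delta^2/k$ to the KL divergence, by the bound $\mathrm{KL}(x\|y)\le(x-y)^2/(y(1-y))$ for Bernoulli laws. The total divergence is at most $4nq\Delta^2\le1/8$. Pinsker's inequality now gives $d_1(P_+,P_-)\le1/16+1/4<1/2$.

Next fix a history that is possible under both signs. Continue it under both, using the same random bits for the agent and the same uniform variables for the environment. Consider the event that the flag is raised, the $k$ variables that decide whether it is lowered all exceed $1/(2k)$, and no display occurs in this round. Its probability is at least $q(1-\frac12-k\lambda_j)\ge q/4$.

On this event the agent takes the same $k$ test actions under both signs, and each action is wrong under one of them. So, under at least one sign, the conditional expected number of wrong test actions in this round is at least $qk/8$.

A wrong action increases the probability of losing the flag by $\Delta/(2k)$. Under correct actions, the flag survives the remaining tests with probability at least $3/4$. A wrong action therefore has

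$$V^*(s)-Q^*(s,a)\ge\frac\Delta{2k}\cdot\frac34\,\gamma^{2L}L\ge\frac{3\Delta L}{128k}.$$

For the sign just identified, it follows that

$$V^*(s_t)-V_t=\mathbb E_t\sum_{i\ge0}\gamma^i\big(V^*(s_{t+i})-Q^*(s_{t+i},a_{t+i})\big)\ge\gamma^{2L}\cdot\frac{3\Delta L}{128k}\cdot\frac{qk}8>2^{-13}\kappa H.$$

The last quantity equals $2^{-23}\epsilon$. Every common history is thus bad under at least one sign, so

$$P_+(\text{bad})+P_-(\text{bad})\ge1-d_1(P_+,P_-)\ge\tfrac12.\qquad\square$$

It remains to count the waiting steps. Write $\omega_j=w_p(\alpha_j)$. We have

$$\frac1{qk}\ge\frac12\min\{\zeta/\kappa,(\zeta/\kappa)^p\},\qquad \frac\zeta\kappa\ge\frac{\alpha_jH}\epsilon.$$

So a block of scale $j$ contains $nL\ge L/(64qk\lambda_j)\ge\omega_j/(192\lambda_j)$ waiting steps. Since $\omega_{j+1}\le\omega_j/2$ and $1/\lambda_j\le b_j/16$, summation by parts gives

$$\sum_j\frac{\omega_jm_j}{\lambda_j}\ge\frac14\sum_j\omega_j(b_j-b_{j-1})-\sum_j\frac{\omega_j}{\lambda_j}\ge\frac{\Psi_p}8-\frac{\Psi_p}{16}.$$

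There are therefore at least $\Psi_p/3072$ waiting steps. By Lemma 5, the fraction of them that is bad has mean at least $1/4$. This fraction lies in $[0,1]$, so it is at least $1/8$ with probability at least $1/7$. The same then holds for some fixed choice of signs. Since $8\cdot3072<2^{15}$, part 2 follows. □

## Related Work and Conclusions

The KWIK framework is due to Li, Littman, and Walsh (2008). The closest results to ours are the KWIK-Rmax theorem (Li 2009; Li et al. 2011) and its sample-based version (Walsh, Goschin, and Littman 2010). Szita and Szepesvári (2011) extended the reduction to misspecified models. All of these run the model learner at a single accuracy.

Rates of order $1/\epsilon^2$ are known for algorithms that work with explicit confidence sets. Lattimore and Hutter (2012) obtained $\tilde O(|S||A|H^3/\epsilon^2)$ for flat MDPs with two successors per pair. Wu, He, and Gu (2023) treated episodic problems of bounded eluder dimension by optimizing over a set of models. Theorem 1 instead applies to any KWIK learner, needs only samples from its predictions, and requires no resets.

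Several ingredients have precedents:

- Sending each sample to the first uncertain level follows Auer (2002), He, Zhou, and Gu (2021), and Wu, He, and Gu (2023).
- Searching over states of knowledge is the basis of Bayes-adaptive planning, which Asmuth and Littman (2011) carried out with a sample-based planner. Their guarantee is relative to a prior, whereas ours holds for each MDP in the class.
- A random jump to a rewarding state appears in Szita and Lőrincz (2008). Optimism through additional actions appears in Curi, Berkenkamp, and Krause (2020).
- Lemma 2 is a form of the total-variance argument used by Lattimore and Hutter (2012). Our waiting phase adapts their delaying state.

The new step is to apply optimism to the joint evolution of the environment and arbitrary learners. This removes the cost of model changes and yields the optimal weights.

The lower bound is a worst case over classes with given KWIK bounds, so particular classes may be easier. Computation remains exponential in the horizon, as it must for general sample-based planning (Kearns, Mansour, and Ng 2002; see also Belomestny 2026). Since the planner is a black box, progress such as the multilevel methods of Beck et al. (2025) is complementary to ours. One question left open is whether a single agent can attain $\Psi_p(\epsilon)$ for all $\epsilon$ at once.
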